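\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{Theorem}[theo]{Theorem}
\newtheorem{Proposition}[theo]{Proposition}
\newtheorem{Lemma}[theo]{Lemma}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Nc}{\mathcal N}
\newcommand{\psh}[2]{\langle #1,#2\rangle}

\title{Spurious Details in Template Estimation: Exact Regularity of the Minimizers of the Variance and of the Pre-Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A template is often estimated from deformed and noisy copies by minimizing the variance which remains after registration. Devilliers, Allassonni\`ere, Trouv\'e and Pennec suggested that the fine details of this estimate can be artifacts, in particular when the deformations are diffeomorphisms. We prove that they can, and we measure them. The data are functions on the $d$-dimensional torus, and the noise is Gaussian with a power spectrum of order $|k|^{-2\alpha}$.

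In the first part the deformations are translations, and there is a threshold at $\alpha=1$, which for curves is the regularity of Brownian motion. If $\alpha<1$, then for every smooth template and every noise level, each Fr\'echet mean belongs to the Sobolev space $H^s$ exactly when $s<\alpha$. Up to constants, its high frequency energy follows a law in which the template does not appear. If $\alpha>1$, or if $\alpha=1$, the noise is small and the template has no symmetry, each Fr\'echet mean is at least as regular as the template.

In the second part the deformations are diffeomorphisms close to the identity, with a regularization of high order $r$. For $d/(2r)<\alpha<1$ and at every noise level, a minimizer is nowhere locally in $H^{s_\star}$, where $s_\star=(2r\alpha-d)/(2r-d)$. This exponent is exact when $\alpha\le\frac12-\frac1{2r-d}$. In particular this non isometric, regularized estimator is inconsistent however small the noise is.
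\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{General Introduction}

In signal processing and computational anatomy, a standard estimator of a template is the function whose deformations are closest to the data in mean square. For an isometric group action, it is the Fr\'echet mean in the quotient space. With noisy data this estimator is inconsistent~\cite{AAT,BC,MHP,DATPa}. In finite dimension its bias is of order $\sigma^2$ when the noise level $\sigma$ is small~\cite{MHP}. Devilliers, Allassonni\`ere, Trouv\'e and Pennec~\cite{DATPb} proved that the bias is asymptotically linear in $\sigma$ when $\sigma$ is large. They also proved inconsistency at large noise for several non isometric actions, with or without regularization.

These results concern the size of the error. The closing discussion of~\cite{DATPb} raises the question of its nature. The simulated estimates look sharper than the truth, and the authors suspect that the same happens with diffeomorphisms, so that an artifact could be taken for an anatomical detail. They point out that the answer should depend on the model of the noise. They also leave open the inconsistency at small noise for non isometric actions.

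Later works describe how aligning noise on a fixed reference imprints this reference on the average~\cite{BHB,YL}, and how to compute and certify Fr\'echet means for finite groups~\cite{MNW}. These works are finite dimensional. To our knowledge the regularity of the estimated template has not been determined, even for translations. We study it here for the global minimizer with infinitely many observations. The details which we find are therefore due neither to an initialization nor to a small sample.

\subsection{Why Would Registration Create Details?}
\label{sec:why}

The following computation is only a heuristic. Add to a smooth template a ripple of frequency $N$ and amplitude $a$. This increases the variance by about $a^2$. At this frequency each observation contains noise of size $\sigma N^{-\alpha}$, with a random phase. A shift of order $1/N$ puts this noise in phase with the ripple. It gains about $a\sigma N^{-\alpha}$, and it costs only about $N^{-2}$ on the smooth part. With $a\approx\sigma N^{-\alpha}$, the balance is
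\[
\sigma^2N^{-2\alpha}-N^{-2}.
\]
If $\alpha<1$, it is positive at all high frequencies, whatever $\sigma>0$. Thus a smooth minimizer should not exist. On the other hand, each new ripple makes the shifts more expensive, and the problem is to find where this process stops.

\subsection{Settings and Notation}

Let $\T=(\R/2\pi\Z)^d$ with its normalized measure, and let $M$ be the real Hilbert space $L^2(\T)$, with norm $\|\cdot\|$. The Sobolev space $H^s$ has the norm $\|f\|_s^2=\sum_k(1+|k|^2)^s|\hat f(k)|^2$. We write $\Pi_N$ for the projection on the frequencies $|k|>N$, and
\begin{equation}\label{omega}
\omega(f,\delta)^2=\sum_k\min(1,\delta|k|)^2|\hat f(k)|^2=2\delta^2\int_0^{1/\delta}N\|\Pi_Nf\|^2\,dN .
\end{equation}
The translation $\tau_hf=f(\cdot-h)$ satisfies $\|\tau_hf-f\|\le2\omega(f,|h|)$. By dominated convergence,
\begin{equation}\label{littleo}
f\in H^s,\quad 0<s<1\quad\Longrightarrow\quad\omega(f,\delta)=o(\delta^s)\ \text{ as }\delta\to0 .
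\end{equation}

{\em The generative model} is
\[
Y=\Phi\cdot t_0+\sigma\epsilon ,
\]
where $t_0\in M$ is the template, $\sigma>0$, and $\Phi$ is a random deformation with an arbitrary law, independent of $\epsilon$.

{\em The noise} $\epsilon$ is real, centered, stationary and Gaussian. Its Fourier coefficients are independent apart from the relation $\hat\epsilon(-k)=\overline{\hat\epsilon(k)}$, and they are circular complex Gaussian for $k\ne0$. For some $\alpha>0$ and $\Lambda\geq 1$, their variances $\lambda_k=\E|\hat\epsilon(k)|^2$ satisfy
\[
\Lambda^{-1}(1+|k|^2)^{-\alpha}\le\lambda_k\le\Lambda(1+|k|^2)^{-\alpha}.
\]
Thus $\epsilon\in H^{-d/2}$ almost surely, and the standard deviation of $\psh f\epsilon$ is comparable to $\|f\|_{-\alpha}$. If $\alpha>d/2$, then $\E\|\epsilon\|^2<\infty$ as in~\cite{DATPb}. For curves this includes both sides of the threshold $\alpha=1$. If $\alpha\le d/2$, the noise is a random distribution, like white noise, which is the limiting case $\alpha=0$.

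{\em The estimator} is a minimizer $m_\star\in M$ of
\[
F(m)=\E\inf_g\big(\|g\cdot m\|^2-2\psh{g\cdot m}Y+\Reg(g)\big).
\]
This is the variance of~\cite{DATPb}, or the pre-variance in the non isometric case, minus the constant $\E\|Y\|^2$. Removing this constant does not change the minimizers, and we shall see that it gives $F$ a meaning for $\alpha\le d/2$ too. For an isometric action without regularization, $m_\star$ is called a Fr\'echet mean, and $CB=\inf_g\|m_\star-g\cdot t_0\|$ is the consistency bias.

We use Dudley's entropy bound, Gaussian concentration and Khintchine's inequality in their standard forms~\cite{LT}. Optimal deformations are always chosen measurably~\cite{BP}.

\subsection{Questions and Contributions}

{\em Questions}:
\begin{itemize}
\item If the template is smooth, is the estimate smooth? For which noises?
\item If it is not, how much spurious detail is there at each scale?
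\item Do flexible deformations create more detail? Can a small noise or a strong regularization prevent it?
\end{itemize}

{\em Contribution}: Theorem~\ref{th:trans} answers the first two questions for translations. Theorem~\ref{th:diffeo} answers the third for a model of small diffeomorphic deformations.

Both proofs change the registration on a well chosen event. For an isometric action this gives an exact identity (Proposition~\ref{prop:stab}), which is a quantitative counterpart of Huckemann's manifold stability theorem~\cite{Huc}, according to which a mean is not more symmetric than the data. The fact that a minimizer is the average of the registered data is well known~\cite{DATPb,MNW}. Related instabilities are known for principal curves, which are saddle points of the mean squared distance~\cite{DS}, and for the average-distance problem, whose minimizers can have corners for smooth data~\cite{Sle}.

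Section~\ref{sec:iso} treats the isometric case, Section~\ref{sec:noni} treats diffeomorphisms, and Section~\ref{sec:conc} lists what remains open.

\section{Regularity of the Fr\'echet Mean with an Isometric Action}
\label{sec:iso}

\subsection{Stability of the Registration}

In this subsection only, $M$ is any separable Hilbert space, $G$ is a compact metrizable group acting continuously by linear isometries, and $Y$ need not be Gaussian. We only use the random continuous functions $g\mapsto\psh{g\cdot v}Y$, their linearity in $v$, and the bound
\begin{equation}\label{H}
\E\max_g|\psh{g\cdot v}Y|\le C_Y\|v\| .
\end{equation}
Then $F(m)=\|m\|^2-2\E\max_g\psh{g\cdot m}Y$.

A {\em registration} is any random element $\Gamma$ of $G$, possibly depending on additional randomness. It is {\em optimal} for $m$ if it maximizes $\psh{g\cdot m}Y$. The registered observation $X=\Gamma^{-1}\cdot Y$ is defined by $\psh vX=\psh{\Gamma\cdot v}Y$. By~\eqref{H} and the Riesz theorem, $\E(\one_BX)$ is an element of $M$ for each event $B$. We put
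\[
\|X'-X\|_w=\sup_{\|v\|=1}\E|\psh v{X'-X}| .
\]

\begin{Proposition}\label{prop:stab}
Let $m$ minimize $F$, and let $X$ be registered optimally for $m$. Let $X'$ be registered arbitrarily, and put $m'=\E X'$. Then $\E X=m$ and
\begin{equation}\label{stab}
\|X'-X\|_w^2+\|m'-m\|^2\le4\psh m{m-m'} .
\end{equation}
In particular, for every $h\in G$,
\begin{equation}\label{ident}
\|h\cdot m-m\|=\|h\cdot X-X\|_w .
\end{equation}
\end{Proposition}

In~\eqref{ident} the absolute value is inside the expectation. Averaging therefore cannot make the increments of the mean smaller than the typical increment of the data in any fixed direction.

\begin{proof}
Using the registration of $X'$ in the definition of $F(m')$ gives
\begin{equation}\label{compet}
F(m')\le\|m'\|^2-2\psh{m'}{\E X'}=-\|m'\|^2 .
\end{equation}
Hence $F(m)=\|m-\E X\|^2-\|\E X\|^2\ge\|m-\E X\|^2+F(\E X)$. By minimality, $\E X=m$ and $F(m)=-\|m\|^2$.

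For an event $B$, put $w_B=\E(\one_B(X'-X))$. The registered observation equal to $X'$ on $B$ and to $X$ elsewhere has mean $m+w_B$. By~\eqref{compet} and minimality, $\|m+w_B\|\le\|m\|$, that is, $\|w_B\|^2\le-2\psh m{w_B}$. We add the same inequality for $B^c$. Since $w_B+w_{B^c}=m'-m$, the parallelogram identity gives
\[
\|w_B-w_{B^c}\|^2+\|m'-m\|^2\le4\psh m{m-m'} .
\]
For a unit vector $v$ and $B=\{\psh v{X'-X}>0\}$, we have $\psh v{w_B-w_{B^c}}=\E|\psh v{X'-X}|$. This proves~\eqref{stab}.

For $X'=h\cdot X$, the right side of~\eqref{stab} equals $2\|h\cdot m-m\|^2$, so $\|h\cdot X-X\|_w\le\|h\cdot m-m\|$. The reverse inequality is Jensen's.
\end{proof}

\subsection{Roughness and Quantification of the Spurious Details}

We return to $M=L^2(\T)$, on which $G=\T$ acts by translations. In this section, $c$, $C$ and $A$ are positive constants depending only on $d$, $\alpha$ and $\Lambda$.

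\begin{Theorem}\label{th:trans}
For every $t_0\in M$ and $\sigma>0$, Fr\'echet means exist. Each Fr\'echet mean $m_\star$ has the following properties.
\begin{enumerate}[(a)]
\item Let $\alpha<1$. For all $|h|\le1$ and $N>0$,
\begin{align}
\|\tau_hm_\star-m_\star\|&\ge c\,\sigma|h|^\alpha,\label{lower}\\
\|\Pi_Nm_\star\|&\le2\|\Pi_Nt_0\|+C\sigma N^{-\alpha}.\label{upper}
\end{align}
In particular $m_\star\notin H^\alpha$. If $t_0\in H^1$, then $m_\star\in H^s$ for all $s<\alpha$, and for all $N\ge N_\sigma=\max\big(1,(\|\nabla t_0\|/\sigma)^{1/(1-\alpha)}\big)$,
\begin{equation}\label{band}
c\,\sigma^2N^{-2\alpha}\le\sum_{N<|k|\le AN}|\hat m_\star(k)|^2\le C\sigma^2N^{-2\alpha}.
\end{equation}
\item Let $\alpha>1$. There is $C'<\infty$ such that $|\hat m_\star(k)|\le(1+C'|k|^{2-2\alpha})|\hat t_0(k)|$ for all large $k$.
\item Let $\alpha\ge1$, and suppose that no nonzero translation fixes $t_0$. There are $\sigma_0>0$ and $C'$, depending on $t_0$ and $(\lambda_k)$, such that for $\sigma\le\sigma_0$,
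\[
|\hat m_\star(k)|\le(1+C'\sigma)|\hat t_0(k)|\qquad\text{for all }k\in\Z^d .
\]
\end{enumerate}
\end{Theorem}

The proof goes as follows.
\begin{itemize}
\item The lower bound~\eqref{lower} is the identity~\eqref{ident} tested on one frequency.
\item For~\eqref{upper}, we compare the optimal registration with one which ignores the high frequencies. By~\eqref{stab} they are close, and this limits how much high frequency noise can be aligned.
\item For (b) and (c), a Gaussian integration by parts expresses the aligned noise through the sensitivity of the registration. This sensitivity grows at most like $|k|^2$.
\end{itemize}

We need one Gaussian estimate.

\begin{Lemma}\label{lem:dudley}
Let $a=\min(\alpha,1)$, $N\ge\frac12$ and $v=\Pi_Nv$. The stationary Gaussian process $Z_v(h)=\psh{\tau_hv}\epsilon$ has a continuous version, and for $D>0$,
\[
\Big(\E\sup_{|h|\le D}Z_v(h)^2\Big)^{1/2}\le C\|v\|N^{-a}\sqrt{\log(2+ND)} .
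\]
\end{Lemma}

\begin{proof}
Let $\|v\|=1$. The standard deviation of $Z_v(h)$ is at most $CN^{-a}$. That of $Z_v(h)-Z_v(h')$ is at most $C|h-h'|^a$, because $\lambda_k|e^{ik\cdot h}-1|^2\le C|h|^{2a}$. So the ball $|h|\le D$ is covered by $(1+CD\eta^{-1/a})^d$ balls of radius $\eta$ for the canonical metric. Dudley's integral over $0<\eta\le CN^{-a}$ bounds the expected supremum, and Gaussian concentration then bounds its second moment.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:trans}]
{\em Existence.} For $v=\Pi_Nv$, the lemma gives
\begin{equation}\label{tail}
\E\max_h|\psh{\tau_hv}Y|\le\big(\|\Pi_Nt_0\|+C\sigma N^{-a}\sqrt{\log(2+N)}\big)\|v\| .
\end{equation}
This implies~\eqref{H}, so $F$ is finite and coercive. The factor in~\eqref{tail} tends to $0$ as $N\to\infty$, so $m\mapsto\E\max_h\psh{\tau_hm}Y$ is weakly continuous on bounded sets. Hence $F$ attains its minimum. From now on $m$ is a minimizer, $\Gamma$ is optimal for $m$, and $X=\tau_{-\Gamma}Y$. Thus $\hat X(k)=e^{ik\cdot\Gamma}\hat Y(k)$.

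\medskip
{\em Testing on one frequency.} Let $k\ne0$ and let $\Gamma'$ be a registration. Testing with $\sqrt2\cos(k\cdot x)$ and $\sqrt2\sin(k\cdot x)$ gives
\[
\E\big(|\hat Y(k)|\,|e^{ik\cdot(\Gamma-\Gamma')}-1|\big)\le\sqrt2\,\|X'-X\|_w .
\]
The density of $\hat Y(k)$ in the complex plane is at most $1/(\pi\sigma^2\lambda_k)$. Given an event $B$, we therefore have $|\hat Y(k)|^2\ge\sigma^2\lambda_k\P(B)/2$ on a part of $B$ of probability at least $\P(B)/2$. Consequently,
\begin{equation}\label{onefreq}
|e^{ik\cdot(\Gamma-\Gamma')}-1|\ge z\text{ on }B\quad\Longrightarrow\quad z\,\sigma\sqrt{\lambda_k}\,\P(B)^{3/2}\le4\|X'-X\|_w .
\end{equation}

\medskip
{\em Proof of~\eqref{lower}.} Take $\Gamma'=\Gamma-h$ and let $B$ be the sure event. With~\eqref{ident} we obtain, for every $\alpha>0$,
\begin{equation}\label{lowerk}
\|\tau_hm-m\|\ge\tfrac14\sigma\sqrt{\lambda_k}\,|e^{ik\cdot h}-1|\qquad(h\in\T,\ k\in\Z^d).
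\end{equation}
For $0<|h|\le1$, let $h_j$ be a coordinate of largest modulus, and take $k=\lfloor\pi/|h_j|\rfloor e_j$. Then $\pi/2\le|k\cdot h|\le\pi$ and $\lambda_k\ge c|h|^{2\alpha}$. This gives~\eqref{lower}, and $m\notin H^\alpha$ follows from~\eqref{littleo}.

\medskip
{\em Proof of~\eqref{upper}.} We may assume $N\ge\frac12$, since $\Pi_N=\Pi_{1/2}$ for smaller $N$. We may also assume $\Pi_Nm\ne0$. Put
\[
x=\frac{\|\Pi_Nm\|}{\sigma N^{-\alpha}},\qquad y=\frac{\|\Pi_Nt_0\|}{\sigma N^{-\alpha}} .
\]
Let $\Gamma'$ be optimal for $m-\Pi_Nm$, and choose it as a function of the frequencies $|k|\le N$ of $Y$. It is independent of $\Pi_N\epsilon$. So $m'=\E X'$ satisfies $\Pi_Nm'=\E(\tau_{\Phi-\Gamma'}\Pi_Nt_0)$, whence $\|\Pi_Nm'\|\le\|\Pi_Nt_0\|$. The optimality of $\Gamma'$ gives $\psh{m-\Pi_Nm}{m-m'}\le0$. Therefore
\[
\psh m{m-m'}\le\psh{\Pi_Nm}{m-m'}\le\sigma^2b^2,\qquad\text{where }b=(x+y)N^{-\alpha} .
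\]
By~\eqref{stab}, $\|X'-X\|_w\le2\sigma b$.

Let $\xi\in[-\pi,\pi]^d$ represent $\Gamma-\Gamma'$. For $n=1,2,4,\dots$, apply~\eqref{onefreq} with $k=ne_j$ and $B=\{\pi/2<n|\xi_j|\le\pi\}$. We get $\P(B)\le C(n^\alpha b)^{2/3}$. These events cover $\{\xi_j\ne0\}$, so
\begin{equation}\label{moment}
\E|\xi|^{\alpha/2}\le C\sum_{n=1,2,4,\dots}n^{-\alpha/2}\min\big(1,(n^\alpha b)^{2/3}\big)\le Cb^{1/2}.
\end{equation}

Now let $v=\Pi_Nm/\|\Pi_Nm\|$. From $\E X=m$ we have $\|\Pi_Nm\|\le\|\Pi_Nt_0\|+\sigma\E Z_v(\Gamma)$. By independence and stationarity, $Z_v(\Gamma'+\cdot)$ has the law of $Z_v$. Applying Lemma~\ref{lem:dudley} with $D=2^i/N$ and summing over $i\ge0$, we find
\[
\E\sup_h\frac{Z_v(\Gamma'+h)^2}{(1+N|h|)^{\alpha/2}}\le CN^{-2\alpha}.
\]
The Cauchy--Schwarz inequality and~\eqref{moment} now give
\[
\E Z_v(\Gamma)\le CN^{-\alpha}\big(\E(1+N|\xi|)^{\alpha/2}\big)^{1/2}\le CN^{-\alpha}\big(1+(x+y)^{1/4}\big).
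\]
By Young's inequality, $x\le y+\frac13(x+y)+C$. This is $x\le2y+C$, which is~\eqref{upper}.

\medskip
{\em End of the proof of (a).} Let $t_0\in H^1$. Inserting~\eqref{upper} in~\eqref{omega} gives $\omega(m,\delta)\le2\delta\|\nabla t_0\|+C\sigma\delta^\alpha$. Hence
\[
\|\Pi_Nm\|\le\omega(m,1/N)\le C\sigma N^{-\alpha}\qquad(N\ge N_\sigma).
\]
This proves that $m\in H^s$ for $s<\alpha$, and it proves the upper bound in~\eqref{band}. Call $\Sigma$ the sum in~\eqref{band}, and take $\delta=1/(\sqrt A\,N)$. We use~\eqref{lower}, and we split the sum defining $\omega(m,\delta)$ at $N$ and $AN$:
\[
c\sigma^2A^{-\alpha}N^{-2\alpha}\le A^{-1}\omega(m,1/N)^2+\Sigma+\|\Pi_{AN}m\|^2\le\Sigma+C\sigma^2(A^{-1}+A^{-2\alpha})N^{-2\alpha}.
\]
Since $0<\alpha<1$, a large enough $A$ gives the lower bound in~\eqref{band}.

\medskip
{\em Proof of (b).} Put
\[
f(h)=\psh{\tau_hm}Y=\sum_k\overline{\hat m(k)}\,e^{ik\cdot h}\,\hat Y(k).
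\]
For $\beta>0$, let $\mu_\beta$ be the random probability measure on $\T$ with density proportional to $e^{\beta f}$. Draw a registration from $\mu_\beta$, and let $m_\beta$ be the mean of the registered observation. By dominated convergence,
\[
\psh m{m-m_\beta}=\E\Big(\max f-\int f\,d\mu_\beta\Big)\longrightarrow0\qquad(\beta\to\infty).
\]
So $m_\beta\to m$, by~\eqref{stab}.

Put $p_\beta(k)=\int e^{ik\cdot h}d\mu_\beta(h)$ and
\[
\psi_\beta(k)=\beta\,\E\big(1-|p_\beta(k)|^2\big)=\frac\beta2\,\E\iint|e^{ik\cdot(h-h')}-1|^2\,d\mu_\beta(h)\,d\mu_\beta(h').
\]
The last expression shows that $\sqrt{\psi_\beta}$ is even and subadditive on $\Z^d$.

Fix $k\ne0$ and write $z=\hat\epsilon(k)$. We have $\partial_{\bar z}f(h)=\sigma\hat m(k)e^{-ik\cdot h}$, hence $\partial_{\bar z}p_\beta(k)=\beta\sigma\hat m(k)(1-|p_\beta(k)|^2)$. The Gaussian integration by parts formula $\E(zg)=\lambda_k\E(\partial_{\bar z}g)$ yields
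\begin{equation}\label{stein}
\E\big(p_\beta(k)\hat\epsilon(k)\big)=\sigma\lambda_k\psi_\beta(k)\,\hat m(k).
\end{equation}
We use this equality twice. First, $\hat m_\beta(k)=\E(p_\beta(k)\hat Y(k))$ and $|p_\beta(k)|\le1$, so
\begin{equation}\label{first}
|\hat m_\beta(k)|\le|\hat t_0(k)|+\sigma^2\lambda_k\psi_\beta(k)|\hat m(k)| .
\end{equation}
Second, the left side of~\eqref{stein} has modulus at most $\sqrt{\lambda_k}$, so
\begin{equation}\label{second}
\sigma^2\psi_\beta(k)\le\frac{\sigma}{\sqrt{\lambda_k}\,|\hat m(k)|}\qquad\text{if }\hat m(k)\ne0 .
\end{equation}

By~\eqref{lowerk}, no nonzero translation fixes $m$. The support of $\hat m$ therefore generates $\Z^d$, and so does a finite part of it. From~\eqref{second} on this finite set and from subadditivity, we get $\sigma^2\psi_\beta(k)\le A_0|k|^2$ for all $k$ and $\beta$, with some finite $A_0$. Letting $\beta\to\infty$ in~\eqref{first} gives
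\begin{equation}\label{lock}
\big(1-A_0\lambda_k|k|^2\big)\,|\hat m(k)|\le|\hat t_0(k)| .
\end{equation}
This also holds for $k=0$, since $\hat m(0)=\hat t_0(0)$. For $\alpha>1$ it proves (b).

\medskip
{\em Proof of (c).} Uniformly in $v\in M$, we have $F(v)=\min_h\|v-\tau_ht_0\|^2-\|t_0\|^2+O(\sigma\|v\|)$. So $F(m)\le F(t_0)$ implies $CB^2\le C\sigma(CB+2\|t_0\|)$, and $CB\to0$ as $\sigma\to0$. Choose a finite generating set of $\Z^d$ in the support of $\hat t_0$. For small $\sigma$ we have $|\hat m(k)|\ge|\hat t_0(k)|/2$ on this set. By~\eqref{second} we can then take $A_0=O(\sigma)$. Since $\lambda_k|k|^2$ is bounded for $\alpha\ge1$, inequality~\eqref{lock} proves (c).
\end{proof}

\subsection{Remarks on Theorem~\ref{th:trans}}

{\em The details do not come from the template.} Let $t_0$ be a trigonometric polynomial. If $\alpha>1$, every Fr\'echet mean is a trigonometric polynomial too. If $\alpha<1$, it has infinitely many frequencies. A change of the Fourier phases outside the spectrum of $t_0$ commutes with translations and preserves the law of $Y$, so it preserves $F$. The phases of the new details are therefore arbitrary, and the set of Fr\'echet means contains a torus of infinite dimension.

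{\em The bias at small noise.} Let $\alpha<1$ and let $t_0\in H^1$ be non constant. We have $CB\ge\|\Pi_Nm_\star\|-\|\Pi_Nt_0\|$ and $\|\Pi_Nt_0\|=o(1/N)$. Taking $N=N_\sigma$ in~\eqref{band} gives, for small $\sigma$,
\[
CB\ge c\,\|\nabla t_0\|^{-\alpha/(1-\alpha)}\sigma^{1/(1-\alpha)} .
\]
For $\alpha<\frac12$ this is much larger than the order $\sigma^2$ found in finite dimension~\cite{MHP}.

{\em The Cameron--Martin space.} The space $H^\alpha$ is the Cameron--Martin space of the noise. Optimal finite quantizers of a Gaussian measure lie in its Cameron--Martin space~\cite{LP}. For $t_0=0$ and $\alpha<1$, the theorem shows that the optimal orbit just fails to do so.

{\em Penalizing the template.} Add to $F$ a penalty $\sum_k\pi_k|\hat m(k)|^2$, where $\pi_k=\pi_{-k}\geq 0$ and $1+\pi_k$ is comparable to $(1+|k|^2)^a$. Multiplying $\hat m(k)$ and dividing $\hat Y(k)$ by $\sqrt{1+\pi_k}$ gives back the unpenalized problem, with $\alpha+a$ in place of $\alpha$. This also applies to white noise ($\alpha=0$). In that case a penalty of order $0<a<1$ produces an estimate outside $H^{2a}$, whatever its weight.

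\section{Regularity in the Case of Diffeomorphisms with a Regularization}
\label{sec:noni}

\subsection{Notation and Hypotheses}

We consider deformations close to the identity, as in~\cite[Section 3.6]{DATPb}, and we describe them by displacement fields, as in~\cite{AAT}. Throughout this section,
\[
r\ge d+7\ \text{ is an integer},\qquad\rho=\frac d{2r}<\alpha<1,\qquad t_0\in H^1 .
\]
Note that $\rho<\frac12$.

{\em The norm of the displacements.} Take a periodized orthonormal basis of compactly supported $C^{r+1}$ wavelets of $L^2(\T;\R^d)$. Multiply the wavelets of level $j$ by $2^{-jd/2}$, and list them by increasing level as $\varphi_1,\varphi_2,\dots$. The indices $i$ of level $j$ are of order $2^{jd}$, and the sums over this level satisfy $\sum|\varphi_i|\le C$ and $\sum|D\varphi_i|\le C2^j$. For $u=\sum u_i\varphi_i$, put
\[
\|u\|_V^2=\sum_ia_iu_i^2,\qquad\text{with weights }a_i\text{ comparable to }i^{1/\rho-1}.
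\]
At level $j$ the weights are of order $2^{j(2r-d)}$, so this norm is equivalent to that of $H^r(\T;\R^d)$~\cite{Mey}.

{\em The model.} Let $U=\{\|u\|_V\le R\}$, where $R$ is so small that $\|Du\|_\infty\le\frac12$ on $U$. We give $U$ its weak topology, for which it is compact and metrizable. Each $\id+u$ is a diffeomorphism, and it acts by $T_uf=f\circ(\id+u)$. The observation is $Y=S+\sigma\epsilon$, where $S=T_\Phi t_0$ and $\Phi$ is a random element of $U$. For a weight $\kappa>0$, we put
\[
\Reg(u)=\frac{\kappa\|u\|_V^2}{R^2-\|u\|_V^2},\qquad D(m,u)=\|T_um\|^2-2\psh{T_um}Y,
\]
\[
\Ec(m,u)=D(m,u)+\Reg(u),\qquad F(m)=\E\min_{u\in U}\Ec(m,u).
\]
The regularization is lower semicontinuous. It is quadratic near the identity and infinite when $\|u\|_V=R$.

\subsection{Roughness at Every Noise Level}

\begin{Theorem}\label{th:diffeo}
Let
\[
s_\star=\frac{\alpha-\rho}{1-\rho}=\frac{2r\alpha-d}{2r-d}.
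\]
For all $\sigma>0$ and $\kappa>0$, the pre-variance $F$ has minimizers in $M$. Each minimizer $m_\star$ has the following properties.
\begin{enumerate}[(a)]
\item There is no nonempty open set on which $m_\star$ agrees with a function of $H^{s_\star}$.
\item $m_\star\in H^s$ for all $s<\alpha-\rho$.
\item If $\alpha\le\frac12-\frac1{2r-d}$, then $m_\star\in H^s$ for all $s<s_\star$.
\end{enumerate}
\end{Theorem}

Every deformation of $t_0$ is in $H^1$. By (a), the estimator is thus inconsistent for every noise level and every regularization weight. Since $s_\star<\alpha$, the estimate is strictly rougher than with translations. For each $\alpha\in(0,\frac12)$ and all large $r$, its Sobolev exponent is exactly $s_\star$.

Here is where this exponent comes from. A displacement of size $\delta$ in a cube of side $\ell$ costs about $\delta^2\ell^{d-2r}$ in regularization. By aligning the noise it gains about $\delta^{2\alpha}$, as in Section~\ref{sec:why}. The smallest profitable cubes have side $\ell\approx\delta^{(1-\alpha)/(r-d/2)}$, and together they carry details of energy $\ell^{-d}\delta^{2\alpha}=\delta^{2s_\star}$. The proof has three parts.
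\begin{itemize}
\item The noise which a deformation can align is bounded in terms of its number of large wavelet coefficients. This gives existence and (b).
\item If $m_\star$ is regular, an optimal deformation has few large coefficients, which makes $m_\star$ more regular. Iterating gives (c).
\item A substitute for~\eqref{ident} holds in each small cube. Summing over the cubes gives (a).
\end{itemize}

From now on, constants may depend on the parameters of the model, on the minimizer and on auxiliary exponents. They never depend on deformations, scales or test functions.

\subsection{Preliminary Estimates}

\subsubsection{Changes of Variable}

Let $q$ be the integer such that $r-\frac d2-2\le q<r-\frac d2-1$. Then $q\ge\frac d2+5$, and $U$ is compact in $C^{q+1}$. Let $J_u$ be the Jacobian determinant of $(\id+u)^{-1}$. We have $\|T_uf\|^2=\int J_uf^2$ and $T_u^*f=J_u\,f\circ(\id+u)^{-1}$. The functions $J_u$ and $1/J_u$ are bounded in $C^q$. Uniformly in $u,u'\in U$,
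\begin{gather}
c\|f\|_s\le\|T_uf\|_s\le C\|f\|_s,\qquad\|T_u^*f\|_s\le C\|f\|_s\qquad(|s|\le q),\label{P1}\\
\|(T_u-T_{u'})f\|\le C\|u-u'\|_\infty\|f\|_1,\label{P2}\\
\|J_u-J_{u'}\|_\infty\le C\|u-u'\|_{C^1},\qquad\|(T_u^*-T_{u'}^*)f\|\le C\|u-u'\|_{C^1}\|f\|_1,\label{P3}\\
\|w\circ(\id+u)\|_V\le C_0\|w\|_V .\label{P4}
\end{gather}
Indeed, \eqref{P1} follows from the chain rule, duality and interpolation. The bounds~\eqref{P2} and~\eqref{P3} follow by differentiating along the segment $[u,u']\subset U$. For~\eqref{P4}, expand a derivative of order at most $r$ by the chain rule. In each term, the orders of any two factors add up to at most $r+1<2q+4$. So at most one factor has order above $q+1$. It is estimated in $L^2$, and the others in $L^\infty$.

Since $q>d/2$, the pairing $\psh{T_uv}\epsilon$ is defined for smooth $v$, and it is continuous in $u\in U$.

Let $\Delta_0$ be the projection on $|k|\le1$, and let $\Delta_j$ be the projection on $2^{j-1}<|k|\le2^j$ for $j\ge1$. Put $\theta=1-\alpha/q>\frac45$. From~\eqref{P1}, \eqref{P2} and $\|f\|_{-\alpha}\le\|f\|^\theta\|f\|_{-q}^{1-\theta}$, we get for $v=\Delta_jv$
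\begin{equation}\label{block}
\|T_uv\|_{-\alpha}\le C2^{-\alpha j}\|v\|,\qquad\|(T_u-T_{u'})v\|_{-\alpha}\le C2^{-\alpha j}\big(2^j\|u-u'\|_\infty\big)^\theta\|v\| .
\end{equation}

\subsubsection{How Much Noise Can a Deformation Align?}

For $u\in U$ and $n\ge0$, let $u^n\in U$ be obtained by rounding each $u_i$ toward zero to a multiple of $2^{-n}$. The coefficients of level $j$ of $u-u^n$ are at most $\min(2^{-n},C2^{-j(r-d/2)})$ in modulus. Summing over the levels,
\begin{equation}\label{round}
\|u-u^n\|_\infty\le C(n+1)2^{-n},\qquad\|u-u^n\|_{C^1}\le C2^{-n(1-\frac2{2r-d})}.
\end{equation}
Put
\[
\nu_n(u)=1+\#\{i:|u_i|\ge2^{-n}\},\qquad\Nc_\gamma(u)=\sup_{n\ge0}2^{-\gamma n}\sqrt{\nu_n(u)} .
\]
Clearly $\Nc_\gamma(u^n)\le\Nc_\gamma(u)$. The sum of the weights of any $p$ distinct indices is at least $cp^{1/\rho}$. It follows that
\begin{equation}\label{count}
\Nc_\rho(u)\le C,\qquad\|u\|_V^2-\|u^n\|_V^2\ge c\,4^{-n}\big(\nu_{n+1}(u)-\nu_n(u)\big)^{1/\rho}.
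\end{equation}
For the second bound, keep only the coefficients with $2^{-n-1}\le|u_i|<2^{-n}$, which are rounded to zero.

A coefficient with $|u_i|\ge2^{-n}$ has index $i\le C4^n$, and it has at most $C2^n$ possible roundings. Hence
\begin{equation}\label{net}
\#\{u^n:u\in U,\ \nu_n(u)\le p\}\le e^{C(n+1)p}\qquad(p\ge1).
\end{equation}

\begin{Lemma}\label{lem:chain}
For each smooth $v$ there is a random variable $\Xi_v$, with moments of all orders bounded independently of $v$, such that for all $u\in U$ and $n\ge0$,
\begin{equation}\label{union}
|\psh f\epsilon|\le\Xi_v\sqrt{(n+1)\nu_n(u)}\;\|f\|_{-\alpha}
\end{equation}
when $f=T_{u^n}v$, and when $n\ge1$ and $f=(T_{u^n}-T_{u^{n-1}})v$.

If moreover $v=\Delta_jv$, $0<\gamma\le\rho$ and $\gamma<\gamma'<\frac12$, then for all $u\in U$ and $n\ge j$,
\begin{align}
|\psh{(T_u-T_{u^n})v}\epsilon|&\le C\,\Xi_v\,\Nc_\gamma(u)\,\|v\|\,2^{-\alpha j-\theta(n-j)+\gamma'n},\label{ch1}\\
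|\psh{T_uv}\epsilon|&\le C\,\Xi_v\,\Nc_\gamma(u)\,\|v\|\,2^{-(\alpha-\gamma')j}.\label{ch2}
\end{align}
\end{Lemma}

\begin{proof}
Let $\Xi_v$ be the smallest number for which~\eqref{union} holds. Both $u^{n-1}$ and $\nu_n(u)$ are functions of $u^n$. By~\eqref{net} and the Gaussian tail bound, for large $x$,
\[
\P(\Xi_v>x)\le\sum_{n\ge0}\sum_{p\ge1}4e^{(C-cx^2)(n+1)p}\le Ce^{-cx^2/2}.
\]
This bounds the moments. Next, $u^l\to u$ in $U$, so we can sum the increments from $l-1$ to $l$ over $l>n$. By~\eqref{union}, \eqref{block} and~\eqref{round}, the left side of~\eqref{ch1} is at most
\[
C\,\Xi_v\,\Nc_\gamma(u)\,\|v\|\,2^{-\alpha j}\sum_{l>n}(l+1)^{3/2}\,2^{\gamma l-\theta(l-j)} .
\]
As $\gamma<\gamma'<\theta$, this proves~\eqref{ch1}. To obtain~\eqref{ch2}, take $n=j$ and add~\eqref{union} for $f=T_{u^j}v$.
\end{proof}

\subsection{Proofs of Existence and of Parts (b) and (c)}

{\em Definition of $F$.} For $m\in M$ we define $\psh{T_um}\epsilon=\sum_j\psh{T_u\Delta_jm}\epsilon$. This agrees with the usual pairing when $m$ is smooth or $\epsilon\in M$. Take $\gamma=\rho$ and $\gamma'<\alpha$ in~\eqref{ch2}. The series converges uniformly on $U$, and for every $p\geq 1$,
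\begin{equation}\label{sup}
\Big(\E\sup_{u\in U}|\psh{T_um}\epsilon|^p\Big)^{1/p}\le C_p\sum_j2^{-(\alpha-\gamma')j}\|\Delta_jm\|\le C_p'\|m\| .
\end{equation}
So $F$ is finite, and $F(m)\ge c\|m\|^2-C\|m\|$.

\medskip
{\em Existence.} Let $m_n\to m$ weakly. We have
\[
\Ec(m_n,u)\ge\Ec(m,u)+2\psh{J_um-T_u^*S}{m_n-m}-2\sigma\psh{T_u(m_n-m)}\epsilon .
\]
The functions $J_um-T_u^*S$ stay in a fixed compact subset of $M$, so the second term tends to zero uniformly. By~\eqref{sup}, the expected supremum of the modulus of the third term tends to zero. Thus $F$ is sequentially weakly lower semicontinuous, and it attains its minimum.

From now on $m$ is a minimizer, and $\Gamma\in U$ minimizes $\Ec(m,\cdot)$. The quadratic function $m'\mapsto\E\,\Ec(m',\Gamma)$ lies above $F$ and touches it at $m$. It is therefore minimal at $m$, which means that
\begin{equation}\label{normal}
\E\psh{T_\Gamma v}{Y-T_\Gamma m}=0\qquad(v\in M).
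\end{equation}

\medskip
{\em Proof of (b).} Say that $\gamma\in(0,\rho]$ is {\em admissible} if $\Nc_\gamma(\Gamma)$ has moments of all orders. With $\bar J=\E J_\Gamma$, equation~\eqref{normal} reads
\[
\psh v{\bar Jm}=\psh v{\E\,T_\Gamma^*S}+\sigma\,\E\psh{T_\Gamma v}\epsilon .
\]
By~\eqref{P1}, $\E\,T_\Gamma^*S\in H^1$. If $\gamma$ is admissible, \eqref{ch2} gives $\|\Delta_j(\bar Jm)\|\le C2^{-(\alpha-\gamma')j}$ for each $\gamma'\in(\gamma,\frac12)$. Multiplication by the Lipschitz function $1/\bar J$ preserves $H^s$ for $0\le s\le1$. Hence
\begin{equation}\label{adm}
\gamma\text{ is admissible}\quad\Longrightarrow\quad m\in H^s\text{ for all }s<\alpha-\gamma .
\end{equation}
By~\eqref{count}, $\rho$ is admissible. This proves (b).

\medskip
{\em Proof of (c).} Here $\alpha<\frac12$, and $4q\ge2r-d$. So the hypothesis gives
\[
\theta\ge1-\frac2{2r-d}\ge2\alpha .
\]
Let $\gamma$ be admissible, and let $\gamma<\gamma'<\alpha$. By~\eqref{adm}, $\|\Delta_jm\|\le C2^{-(\alpha-\gamma')j}$. We compare $\Gamma$ with its rounding $\Gamma^n$. The derivative of $x\mapsto x/(R^2-x)$ is at least $R^{-2}$. So~\eqref{count} and the optimality of $\Gamma$ give
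\begin{equation}\label{compare}
c\,4^{-n}\big(\nu_{n+1}(\Gamma)-\nu_n(\Gamma)\big)^{1/\rho}\le\Reg(\Gamma)-\Reg(\Gamma^n)\le D(m,\Gamma^n)-D(m,\Gamma).
\end{equation}
By~\eqref{P3} and~\eqref{round}, the terms of the right side which do not contain $\epsilon$ contribute at most $C4^{-\alpha n}$. For the noise term we use~\eqref{ch1} when $j\le n$ and~\eqref{ch2} when $j>n$. With $\Xi_j=\Xi_{\Delta_jm}$, this term is at most
\[
C\Nc_\gamma(\Gamma)\Big(\sum_{j\le n}\Xi_j\,2^{-(2\alpha-\gamma')j-\theta(n-j)+\gamma'n}+\sum_{j>n}\Xi_j\,4^{-(\alpha-\gamma')j}\Big).
\]
Since $\theta\ge2\alpha$, the coefficients decrease geometrically on both sides of $j=n$. For each $p$, the $L^p$ norm of the right side of~\eqref{compare} is therefore at most $C_p4^{-(\alpha-\gamma')n}$.

Summing the increments of $\nu_n(\Gamma)$, we find that $\sqrt{\nu_n(\Gamma)}$ has $L^p$ norm at most $C_p2^{\rho(1-\alpha+\gamma')n}$ for each $p$. We can take $\gamma'$ arbitrarily close to $\gamma$. Hence every $\gamma_1\le\rho$ with $\gamma_1>\rho(1-\alpha+\gamma)$ is admissible.

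The map $\gamma\mapsto\rho(1-\alpha+\gamma)$ is an increasing contraction, with fixed point $\gamma_\star=\rho(1-\alpha)/(1-\rho)<\rho$. Starting from $\rho$ and iterating, we see that every $\gamma\in(\gamma_\star,\rho]$ is admissible. Since $\alpha-\gamma_\star=s_\star$, implication~\eqref{adm} proves (c).\qed

\subsection{Proof of Part (a)}

Let $A\ge1$, to be chosen later, and put
\[
\ell=A\delta^b,\qquad b=\frac{1-\alpha}{r-d/2}<\frac17 .
\]
The scale $\delta$ is small in terms of $A$. The constants $c$ and $C$ below do not depend on $A$.

Fix $\chi\in C_c^\infty((0,1)^d)$, with values in $[0,1]$ and equal to $1$ on $[\frac14,\frac34]^d$. For a cube $Q=x_Q+(0,\ell)^d$, put
\[
w_Q(x)=\delta\,\chi\Big(\frac{x-x_Q}\ell\Big)e_1,\qquad h_\pm=\id\pm w_Q,\qquad\Omega_Q^2=\sum_\pm\|m\circ h_\pm-m\|^2 .
\]
For small $\delta$, we have $\|Dw_Q\|_\infty\le\frac12$. The maps $h_\pm$ are then diffeomorphisms which preserve $Q$ and fix its complement. Moreover,
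\begin{equation}\label{eta}
\eta:=\|w_Q\|_V\le C\delta\ell^{d/2-r}=CA^{d/2-r}\delta^\alpha .
\end{equation}
Let $Q'=x_Q+[\ell/3,2\ell/3]^d$, and write $\partial f=f(\cdot+\delta e_1)-f$. If $f$ is supported in $Q'$ and $\delta<\ell/12$, then $f\circ h_+-f=\partial f$. We call {\em test function} a smooth $v$ supported in $Q'$ with $\|v\|=1$.

The first lemma replaces the identity~\eqref{ident}.

\begin{Lemma}\label{lem:local}
For small $\delta$ there is an event $\Gc$, of probability at least $\frac34$, such that every test function $v$ satisfies
\[
\sigma\,\E\big(\one_\Gc|\psh{T_\Gamma\partial v}\epsilon|\big)\le C(\Omega_Q+\eta+\delta).
\]
\end{Lemma}

\begin{proof}
Comparing $\Gamma$ with $0$ gives $\Reg(\Gamma)\le2\sup_u|D(m,u)|$. So by~\eqref{sup}, $(R-\|\Gamma\|_V)^{-1}$ has moments of all orders. With $C_0$ from~\eqref{P4}, let
\[
\Gc=\{R-\|\Gamma\|_V\ge2C_0\eta\}.
\]
Then $\P(\Gc^c)\le C\eta^4$.

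Put $z=w_Q\circ(\id+\Gamma)$, so that $\|z\|_V\le C_0\eta$. On $\Gc$ we have $\Gamma\pm z\in U$, and $T_{\Gamma\pm z}f=T_\Gamma(f\circ h_\pm)$. The pairings of the two sides with $\epsilon$ agree for smooth $f$. By~\eqref{sup} and density, they agree almost surely on $\Gc$ for each $f\in M$.

We first bound the cost of these two changes of registration. On $\Gc$, optimality gives
\[
0\le L_\pm:=\Ec(m,\Gamma\pm z)-\Ec(m,\Gamma)=D_\pm+\Reg(\Gamma\pm z)-\Reg(\Gamma),
\]
where $D_\pm=D(m\circ h_\pm,\Gamma)-D(m,\Gamma)$ is defined on the whole probability space. By~\eqref{normal},
\[
\E D_\pm=\E\|T_\Gamma(m\circ h_\pm-m)\|^2\le C\Omega_Q^2 .
\]
By~\eqref{sup}, $\E D_\pm^2\le C$, so $\E(\one_{\Gc^c}|D_\pm|)\le C\eta^2$. The Hessian of $\Reg$ at $u$ has norm at most $C(R-\|u\|_V)^{-3}$. Hence, on $\Gc$,
\[
\Reg(\Gamma+z)+\Reg(\Gamma-z)-2\Reg(\Gamma)\le C(R-\|\Gamma\|_V)^{-3}\eta^2 .
\]
Together these bounds give
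\begin{equation}\label{loss}
\E(\one_\Gc L_+)\le\E\big(\one_\Gc(L_++L_-)\big)\le C(\Omega_Q^2+\eta^2).
\end{equation}

Now let $B\subset\Gc$ be an event and let $y\in\R$. To bound $F(m+yv)$, we use the deformation $\Gamma+z$ on $B$ and $\Gamma$ elsewhere. With~\eqref{normal}, we obtain
\[
0\le F(m+yv)-F(m)\le\E(\one_BL_+)-2y\,\E(\one_BW)+Cy^2,
\]
where
\[
W=\psh{T_{\Gamma+z}v}{Y-T_{\Gamma+z}m}-\psh{T_\Gamma v}{Y-T_\Gamma m}.
\]
We minimize over $y$, once for $B=\Gc\cap\{W>0\}$ and once for $B=\Gc\cap\{W<0\}$. By~\eqref{loss}, this gives $\E(\one_\Gc|W|)\le C(\Omega_Q+\eta)$.

Finally, $v$ and $vm$ are supported in $Q'$, so
\[
W=\sigma\psh{T_\Gamma\partial v}\epsilon+\psh{\partial v}{T_\Gamma^*S}-\int J_\Gamma\,\partial(vm).
\]
In the last two terms we move the finite difference onto $T_\Gamma^*S$ and $J_\Gamma$. These functions are bounded in $H^1$ and in $C^1$ respectively. Both terms are therefore at most $C\delta$ in modulus.
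\end{proof}

The deformation $\Gamma$ depends on the noise, and it could a priori hide the increments which appear in Lemma~\ref{lem:local}. The second lemma excludes this.

\begin{Lemma}\label{lem:noise}
For small $\delta$, uniformly in $Q$, and for every event $\Gc$ of probability at least $\frac34$, some test function $v$ satisfies
\[
\E\big(\one_\Gc|\psh{T_\Gamma\partial v}\epsilon|\big)\ge c\,\delta^\alpha .
\]
\end{Lemma}

\begin{proof}
Place rescaled copies $v_1,\dots,v_I$ of one smooth bump on a grid of step $3\delta$ in $Q'$. We take them of unit norm, each supported in the interior of a cube of side $\delta$, and we can have $I\ge c(\ell/\delta)^d\ge c\,\delta^{-d(1-b)}$. Consider the Gaussian vectors
\[
Z(u)=\big(\psh{T_u\partial v_i}\epsilon\big)_{i\le I}\in\R^I,\qquad u\in U .
\]

Fix $u$. We have $\|\partial v_i\|^2=2$ and $\|\partial v_i\|_1\le C/\delta$, hence $\|\partial v_i\|_\alpha\le C\delta^{-\alpha}$. By duality, $\|\partial v_i\|_{-\alpha}\ge c\delta^\alpha$. In the other direction, the Fourier series shows that $\|\partial f\|_{-\alpha}\le C\delta^\alpha\|f\|$ for all $f$, and the $v_i$ are orthonormal. By~\eqref{P1}, each coordinate of $Z(u)$ has standard deviation at least $c\delta^\alpha$, while the covariance of $Z(u)$ has operator norm at most $C\delta^{2\alpha}$. So $\E|Z(u)|\ge I^{-1/2}\sum_i\E|Z_i(u)|\ge3c_1\sqrt I\delta^\alpha$ for some $c_1>0$. Gaussian concentration gives
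\[
\P\big(|Z(u)|\le2c_1\sqrt I\,\delta^\alpha\big)\le e^{-cI}.
\]

Choose $n$ with $\delta^4/2<2^{-n}\le\delta^4$. We have $8\rho\le d/2$, because $r\ge8$. By~\eqref{count} and~\eqref{net}, the logarithm of the number of points $u^n$ is at most $C\delta^{-d/2}\log(1/\delta)=o(I)$. With probability tending to $1$, we thus have $|Z(u^n)|\ge2c_1\sqrt I\delta^\alpha$ for all $u\in U$.

Next, \eqref{union}, \eqref{P2} and~\eqref{round} give, for all $u\in U$,
\[
|Z_i(u)-Z_i(u^n)|\le C\,\Xi_{\partial v_i}\,\delta^{-1}\sum_{l>n}(l+1)^{3/2}2^{-(1-\rho)l}\le C\,\Xi_{\partial v_i}\,\delta ,
\]
since $\rho<\frac12$. So $\E\sup_u|Z(u)-Z(u^n)|^2\le CI\delta^2$. As $\alpha<1$, the event $\{\inf_u|Z(u)|\ge c_1\sqrt I\delta^\alpha\}$ has probability at least $\frac34$ for small $\delta$. Hence
\[
\E\big(\one_\Gc|Z(\Gamma)|\big)\ge\tfrac12c_1\sqrt I\,\delta^\alpha .
\]

Take $v=I^{-1/2}\sum_i\zeta_iv_i$, with uniform signs $\zeta_i$ independent of each other and of everything else. By Khintchine's inequality, the average of $|\psh{T_\Gamma\partial v}\epsilon|$ over the signs is at least $c|Z(\Gamma)|/\sqrt I$. By Fubini's theorem, some deterministic choice of signs has the required property.
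\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:diffeo}(a)]
The two lemmas and~\eqref{eta} give
\[
c\,\sigma\delta^\alpha\le C\big(\Omega_Q+A^{d/2-r}\delta^\alpha+\delta\big).
\]
We now fix $A$ large enough. There is then $c_2>0$ such that $\Omega_Q\ge c_2\delta^\alpha$ for all small $\delta$ and all cubes $Q$ of side $\ell$.

Suppose that $m=f$ almost everywhere on an open cube $O$, with $f\in H^{s_\star}$. Place in $O$ a family of disjoint cubes $Q$ of side $\ell$, whose number is of order $\ell^{-d}$. Put $g_\pm=\id\pm\sum_Qw_Q$. Since $2\alpha-bd=2s_\star$, there is $c_3>0$ such that
\begin{equation}\label{contra}
\sum_\pm\|f\circ g_\pm-f\|^2=\sum_Q\Omega_Q^2\ge c_3\,\delta^{2s_\star}.
\end{equation}

On the other hand, $\|g_\pm-\id\|_\infty\le\delta$ and $\|D(g_\pm-\id)\|_\infty\le\frac12$. As in~\eqref{P2}, the operator $f\mapsto f\circ g_\pm-f$ has norm at most $C\delta$ from $H^1$ to $L^2$. It has norm at most $C$ on $L^2$. Splitting $f$ at the frequency $1/\delta$ and using~\eqref{littleo}, we get
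\[
\|f\circ g_\pm-f\|\le C\omega(f,\delta)=o(\delta^{s_\star}).
\]
This contradicts~\eqref{contra}.
\end{proof}

\section{Conclusions and Discussion}
\label{sec:conc}

The suspicion expressed in~\cite{DATPb} is correct for rough noise. With translations and $\alpha<1$, the estimate of a smooth template contains details at all fine scales. Their energy is given up to constants by~\eqref{band}, and the template only sets the frequency $N_\sigma$ from which this law is guaranteed. With $\alpha>1$ the estimate is as regular as the template. With diffeomorphisms and rough noise, the spurious details are stronger and they are present in every region of the image. Neither a small noise level nor a large regularization weight removes them.

Some cases are not settled here. For translations, we have not treated $\alpha=1$ with a large noise or a symmetric template. For diffeomorphisms with $\alpha>\frac12-\frac1{2r-d}$, we only know that the Sobolev exponent lies between $(1-\rho)s_\star$ and $s_\star$, and we expect it to equal $s_\star$. We have no result for diffeomorphisms when $\alpha\ge1$ or $\alpha\le\rho$, and the condition $r\ge d+7$ has not been optimized.

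Theorem~\ref{th:diffeo} concerns a bounded set of deformations, with a norm which is diagonal in a wavelet basis. It does not cover the geodesic regularization of large deformation models. Extending Lemma~\ref{lem:local} to that setting would require moment bounds on the optimal deformation, and a bound on the second differences of the squared geodesic distance.

\end{document}
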